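# Generalizing Experiments When Participants Select on Their Gains: Sharp Identification from Population Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the population average treatment effect (PATE) usually assume that participation in an experiment is unrelated to the potential outcomes, given covariates. This fails when people enroll because they expect to benefit. Outcomes recorded in the untreated target population have been used to detect such failures and to reduce variance. We show that they can also correct the bias. Under logistic selection on both potential outcomes, the discrepancy between population and control outcomes is equivalent to a martingale constraint on the joint law of the potential outcomes. We derive all testable implications of the model and sharp bounds on the PATE in closed form. For outcomes in $[0,1]$ and selection on gains with log-odds slope $\beta$, the bounds have width at most $\beta^2/16$, compared with order $|\beta|$ without population outcomes. For binary outcomes the width is zero, and we also obtain sharp bounds that need no link function, instrument or sensitivity parameter. Finally, we give a post-residualized confidence set with finite-sample coverage for any choice of residualizing models.

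## 1 Introduction

Randomization determines who is treated within an experiment, but it does not determine who takes part. Applicants to a training program and volunteers for a clinical trial often know something about how much they stand to gain. A policymaker who wants to extend the treatment needs its effect on people who did not come forward.

The standard methods reweight the experiment to match the covariates of the target population (Cole and Stuart, 2010; Hartman et al., 2015). They require ignorable sampling, meaning that the potential outcomes have the same conditional distribution inside and outside the experiment. Selection on private gains violates this assumption (Malani, 2008; Andrews and Oster, 2019).

Huang, Egami, Hartman and Miratrix (2021) observed that population data often contain outcomes as well as covariates. Their post-residualized weighting uses these outcomes to improve precision under ignorability. They also note, in their Section 5.4, that a model may predict well in the population and poorly among the experimental controls, which is a warning about external validity. Placebo tests give the same warning (Hotz, Imbens and Mortimer, 2005; Hartman et al., 2015). Neither says what the PATE is once the warning has appeared.

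We answer this question when the discrepancy is caused by self-selection. The difficulty is that participation depends on two potential outcomes that are never observed together. Even a researcher who knows the strength of selection cannot compute the weights. However, comparing the population with the control arm measures the average weight at each value of the control outcome. It therefore reveals a regression of one potential outcome on the other. We show that this regression contains all of the first-order information about the PATE, and we determine exactly how much uncertainty remains.

Existing approaches to nonignorable sampling use different information. Sensitivity analyses work from population covariates and let the researcher specify the size of the violation (Dahabreh et al., 2022; Huang, 2024; Asiaee et al., 2026). Proximal methods require proxies for the unobserved effect modifiers (Su et al., 2026). The closest work is Gechter (2024), who bounds the PATE using untreated outcomes in the target population. He transports the law of the treated outcome given the control outcome, which excludes selection on the treated outcome. Bateni et al. (2025) also use target controls, and assume that one transformation links the two sites in both arms. In the Roy model, Heckman and Honoré (1990) identify the joint law of the potential outcomes, and Hoshino, Shinoda and Otsu (2026) show that this depends on deterministic sorting. Our selection is stochastic and we use no excluded variable.

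Our main tool is the shadow coupling from martingale optimal transport (Beiglböck and Juillet, 2016, 2021; Beiglböck, Hobson and Norgilas, 2022). The reduction of generalization to that problem, and the resulting bounds, are to our knowledge new.

Section 2 gives the setup and the bias of weighted estimators. Section 3 derives the sharp bounds, and Section 4 removes the logistic assumption for binary outcomes. Section 5 covers inference and Section 6 works through an example. All proofs are in the Supplementary Materials.

### 1.1 Background and Motivating Example

Consider a hypothetical job training experiment in which 45% of controls and 53% of treated participants find work. Among comparable untreated people in the target population, 50% find work. Weighting reports an effect of 8 percentage points. Replacing the control mean by the population mean gives 3 points.

Now suppose only that the probability of enrolling is some monotone function of a person's own treatment effect. Without the population outcome, the PATE could be anywhere between $-100$ and $100$ points. With it, Theorem 3 shows that the PATE lies between $-2.2$ and $-1.8$ points.

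## 2 Existing Estimators under Self-Selection

### 2.1 Setup

Let $F$ and $\tilde F$ be the laws of $(X,Y(0),Y(1))$ in the target population and in the experiment. We write $E_F$ and $\tilde E$ for their expectations. The covariates $X$ take values in a standard Borel space, and the outcomes lie in $[0,1]$. The individual gain is $\delta=Y(1)-Y(0)$ and the PATE is $\tau=E_F(\delta)$. A subscript $x$ denotes conditioning on $X=x$. We write $\mu[f]=\int f\,d\mu$ and $\operatorname{osc}f=\sup f-\inf f$.

### 2.2 Assumptions

**Assumption 1 (Randomization and Untreated Population).** Experimental units are drawn independently from $\tilde F$. They are assigned to two nonempty arms independently of their covariates and potential outcomes. The population data are a separate i.i.d. sample of $(X,Y(0))$ from $F$.

**Assumption 2 (Positivity).** The sampling weight $w(x,y_0,y_1)=dF/d\tilde F$ exists and is positive.

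Assumption 1 requires that the outcome be measured in the same way in both samples, and that participation itself not affect it. We do not assume ignorability, so $w$ may depend on both potential outcomes.

The data identify three laws: $P_0$ and $P_1$, the experimental laws of $(X,Y(0))$ and $(X,Y(1))$, and $Q$, the population law of $(X,Y(0))$. Let $\rho(x)$ be the ratio of the population and experimental covariate densities. We call $r_x=dQ_x/dP_{0x}$ the *placebo ratio*. By the definition of $w$,

$$\tilde E\{w\mid X,Y(0)\}=\rho(X)\,r_X(Y(0)).\tag{1}$$

A pair $(\tilde F,w)$ is *compatible* with the data if $\tilde F$ has marginals $P_0$ and $P_1$ and (1) holds. The *identified set* under a model for $w$ is the set of values of $\tilde E(w\delta)$ over compatible pairs in the model.

### 2.3 Bias of Weighted Estimators

Let $\mu_t(x)$ and $\sigma_t^2(x)$ be the mean and variance of $P_{tx}$. Weighting by $\rho$, with or without post-residualizing, estimates

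$$\tau_W=E_F\{\mu_1(X)-\mu_0(X)\}.$$

A placebo test examines the gap $\Delta=E_F\{Y(0)-\mu_0(X)\}$. One might hope that this gap affects both arms equally and cancels. Under selection on gains it need not.

**Proposition 1 (The Placebo Gap Counts Twice).** *Suppose $w=\rho(x)\phi_x(y_1-y_0)$, where $|\phi_x''|\le K$ on $[-1,1]$. Then*

$$\tau=\tau_W-2\Delta+E_F\big[\phi_X'(0)\{\sigma_1^2(X)-\sigma_0^2(X)\}\big]+R,\qquad |R|\le K/2 .$$

When the arms have equal variances, the first-order correction is $-2\Delta$ whatever the strength of selection. People with large gains tend to have both low control outcomes and high treated outcomes, so the two arms are distorted in opposite directions. Dahabreh et al. (2022) use opposite tilts of the two arms as an informal model of this effect. Proposition 1 shows that the population outcomes measure its size. We now turn from this approximation to an exact result.

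## 3 Sharp Bounds from Population Outcomes

### 3.1 Setup

Sampling weights are usually estimated by a logistic regression of sample membership on covariates. We allow both potential outcomes to enter that regression.

**Assumption 3 (Logistic Selection).** For a number $\beta$, a bounded measurable function $a$ and an unrestricted positive function $c$,

$$w(x,y_0,y_1)=c(x)\exp\{a(y_0)-\beta y_1\}.$$

We refer to the case $a(y)=\beta y$ as *selection on gains*.

**Example: Job Training.** Suppose a person enrolls when $\delta$ exceeds a cost $k(X)+\varepsilon/\beta$, where $\beta>0$ and $\varepsilon$ is independent logistic noise. If the target population consists of those who do not enroll, Assumption 3 holds with $a(y)=\beta y$. Other choices of $a$ allow enrollment to depend on baseline prospects as well.

### 3.2 The Identified Set

Fix $a$ and $\beta\ne0$. Within the stratum $X=x$, define

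$$A=P_{1x}[e^{-\beta y}],\qquad B=Q_x[e^{-a(y)}],$$

$$U=Be^{a(Y(0))},\qquad V=\frac{e^{-\beta Y(1)}}{A},\qquad M=\frac{r_x(Y(0))}{U}.$$

The treated arm gives the law of $V$. The control arm and the population give the law of $(U,M)$. Both $V$ and $M$ have mean one in the experiment. We show in Section A.3 that (1) is equivalent to

$$c(x)=\rho(x)B/A\qquad\text{and}\qquad \tilde E_x\{V\mid Y(0)\}=M.\tag{2}$$

The second equation is the martingale constraint. For real $t$ and $k$, define the identified functions

$$C(k)=\tilde E_x(V-k)_+,$$

$$C_t^{>}(k)=\tilde E_x\big[\mathbf 1\{U>t\}(M-k)_+\big],\qquad C_t^{\le}(k)=\tilde E_x\big[\mathbf 1\{U\le t\}(M-k)_+\big].$$

Write $f^c$ for the largest convex function below $f$ on $\mathbb R$, and set

$$\underline J(x)=\int_0^\infty\!\!\int_0^\infty\big\{C-C_t^{>}-(C-C_t^{>})^c\big\}(k)\,\frac{dk}{k}\,dt,$$

$$\overline J(x)=\int_0^\infty\!\!\int_0^\infty\big\{(C-C_t^{\le})^c-C_t^{>}\big\}(k)\,\frac{dk}{k}\,dt.$$

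Finally, let $m(x)=\log A+Q_x[\log M]$.

**Theorem 1 (Sharp Identification of the PATE).** *Suppose Assumptions 1 and 2 hold, and fix $a$ and $\beta\neq0$.*

*(i) A compatible pair satisfying Assumption 3 with this $(a,\beta)$ exists if and only if, for almost every $x$,*

$$\tilde E_x(M-k)_+\le\tilde E_x(V-k)_+\quad\text{for all }k.\tag{3}$$

*(ii) In that case the identified set for $\tau$ is the closed interval with endpoints*

$$-\frac{E_F\{m(X)+\underline J(X)\}}{\beta}-E_F\{Y(0)\}\qquad\text{and}\qquad-\frac{E_F\{m(X)+\overline J(X)\}}{\beta}-E_F\{Y(0)\}.$$

The theorem places no restriction on the outcome regressions or on the dependence between the potential outcomes. The outcomes may be discrete, continuous or zero-inflated.

**Remark.** The condition $\beta\ne0$ matters. At $\beta=0$ we have $V=1$, so (2) says nothing about the joint law, and we are in the setting of Gechter (2024). The extra information exists because participants act on their treated outcomes. If $\beta$ is small while $a$ varies a great deal, the division by $\beta$ magnifies errors in the estimated laws.

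### 3.3 Gains from Population Outcomes

We next compare these bounds with what can be learned from population covariates alone.

**Theorem 2 (Width of the Identified Set).** *Suppose Assumptions 1–3 hold with given $a$ and $\beta\ne0$.*

*(i) The identified set has width at most $|\beta|\operatorname{osc}(a)/16$. Under selection on gains, this is $\beta^2/16$.*

*(ii) For almost every $x$,*

$$E_F\{e^{\beta Y(1)}\mid X=x\}=\frac{P_{0x}[e^{a(y)}]\;Q_x[e^{-a(y)}]}{P_{1x}[e^{-\beta y}]}.\tag{4}$$

*In particular, the PATE is point identified if $Y(1)$ is binary.*

*(iii) Suppose there are no covariates and selection is on gains. Fix $\tilde F$ with $\tilde F\ge\eta\,P_0\otimes P_1$ for some $\eta>0$, where $P_0$ has at least two support points and $P_1$ at least three. As $\beta\to0$, the width is of exact order $\beta^2$. If population outcomes are not observed, the width for the same known $\beta$ is*

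$$2|\beta|\,(\mathrm{Cov}^+-\mathrm{Cov}^-)+O(\beta^2),$$

*where $\mathrm{Cov}^+>\mathrm{Cov}^-$ are the largest and smallest covariances among couplings of $P_0$ and $P_1$.*

The bias of weighting is itself of order $|\beta|$. Without population outcomes, knowing the strength of selection therefore leaves uncertainty of the same order as the bias. With them, the uncertainty is of second order. At $\beta=1$ the odds of participation can differ by a factor of $e^2\approx7.4$ between people with the same covariates, and the PATE is still confined to an interval of length at most $1/16$.

### 3.4 Diagnostics for the Strength of Selection

When $\beta$ is unknown, the identified set is the union of the sets for all compatible values. Condition (3) says exactly which nonzero values these are. We give two consequences for selection on gains.

**Corollary 1 (What a Placebo Test Certifies).** *Suppose Assumptions 1–3 hold with selection on gains. Consider a stratum in which the support of $P_{0x}$ contains $0$ and $1$.*

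*(i) The strength of selection satisfies*

$$\big|\log P_{0x}[e^{-\beta y}]-\log P_{1x}[e^{-\beta y}]\big|\le\log\frac{\operatorname{ess\,sup}r_x}{\operatorname{ess\,inf}r_x}.$$

*(ii) If $Q_x=P_{0x}$, and $P_{0x}$ and $P_{1x}$ are stochastically ordered in either direction, then $F_x=\tilde F_x$.*

For small $\beta$, the left side of (i) is about $|\beta|$ times the absolute experimental effect. Part (ii) gives conditions under which agreement of the control outcomes establishes ignorability for the treated outcomes too. Some such conditions are needed. If $\delta$ is independent of $Y(0)$ within a stratum, selection on gains leaves the control distribution unchanged.

Researchers who weight usually also specify a model for the covariate part of the weights. That model restricts $\beta$ much further.

**Corollary 2 (A Specified Weight Model Locally Identifies $\beta$).** *Suppose Assumptions 1–3 hold with selection on gains and $c(x)=\exp(\gamma^\top x)$, where $X$ is a bounded vector that includes an intercept. If $\mu_1(x)-E_F\{Y(0)\mid X=x\}$ is not almost everywhere linear in $x$, then every bounded interval contains only finitely many compatible values of $\beta$.*

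The function in this condition is the regression of the treated outcomes after residualizing by the population regression. Unlike Theorem 1, the corollary relies on the functional form of $c$.

## 4 Binary Outcomes without a Link Function

For outcomes such as employment or turnout, we can drop the logistic form and leave the strength of selection unspecified.

**Assumption 4 (Monotone Selection on Gains).** We have $w=\rho(x)\phi_x(y_1-y_0)$, where each $\phi_x$ is positive and monotone. Its shape and direction may vary with $x$.

This holds whenever people compare their gain, or their gain plus independent noise, with a cost that is independent of the potential outcomes given $X$. The distributions of the noise and the cost need not be known.

Write $p_t=\mu_t(x)$ and $q_t=E_F\{Y(t)\mid X=x\}$. Of these four rates, only $q_1$ is unobserved.

**Theorem 3 (Sharp Bounds with No Sensitivity Parameter).** *Suppose the outcomes are binary, $0<p_0,p_1<1$, and Assumptions 1, 2 and 4 hold. A measurable function $q_1$ arises from a compatible pair in this model if and only if, almost everywhere, it lies in $(0,1)$ and in the closed interval with endpoints*

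$$p_1\,\frac{1-q_0}{1-p_0}\qquad\text{and}\qquad1-(1-p_1)\,\frac{q_0}{p_0}.\tag{5}$$

*The distance between these endpoints is*

$$\frac{|q_0-p_0|\;|p_0+p_1-1|}{p_0(1-p_0)}.$$

Sharp bounds on the PATE follow by truncating the smaller and larger endpoints to $[0,1]$, subtracting $q_0$, and averaging over the population. The bounds collapse to a point if the placebo gap vanishes in every stratum. They also collapse, however large that gap is, if the two experimental rates average one half in every stratum.

In the example of Section 1.1, the endpoints in (5) are $0.4818$ and $0.4778$, while $q_0=0.5$. Without population outcomes, Assumption 4 allows almost all the weight to fall on those who are helped or on those who are harmed. Every value in $(-1,1)$ is then possible.

## 5 Extension: Post-Residualized Confidence Sets

The bounds in Theorem 1 involve conditional distributions, which can be hard to estimate. An attraction of post-residualized weighting is that its validity does not depend on the residualizing model. We can keep this property by working with dual bounds, an approach that Ji, Lei and Spector (2023) developed for partially identified effects within a single study.

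Suppose the covariate space $\mathcal X$ is a compact metric space. Let $\mathcal W$ be a class of positive continuous weight functions that is compact in the supremum norm. One example is Assumption 3 with a linear index whose coefficients lie in a compact set. Let $\mathcal I$ be the identified set under $\mathcal W$, which we assume is nonempty.

Our residualizing model $g(x,y_0)$ takes the population outcome as an input. For continuous functions $g$ and $h$ on $\mathcal X\times[0,1]$ and a sign $s\in\{-1,1\}$, define

$$\psi(x,y_1)=\max_{y_0\in[0,1]}\Big[w(x,y_0,y_1)\{s(y_1-y_0)-g(x,y_0)\}-h(x,y_0)\Big],$$

$$\Theta_s(w,g,h)=Q[g]+P_0[h]+P_1[\psi].$$

This is a sum of means over the population, the controls and the treated. Let their sample sizes be $N$, $n_0$ and $n_1$.

**Definition 1 (Post-Residualized Confidence Set).** Let $(g_j,h_j)$, $j\le L$, be chosen independently of these samples. Let $\hat\Theta_{sj}(w)$ be the sample version of $\Theta_s(w,g_j,h_j)$, and let

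$$\epsilon_{sj}(w)^2=\frac12\left\{\frac{(\operatorname{osc}g_j)^2}{N}+\frac{(\operatorname{osc}h_j)^2}{n_0}+\frac{(\operatorname{osc}\psi)^2}{n_1}\right\}\log\frac{2j(j+1)}{\alpha},$$

where $\psi$ is built from $(s,w,g_j,h_j)$. The set $\hat{\mathcal I}$ consists of all $t\in[-1,1]$ for which some $w\in\mathcal W$ satisfies $st\le\hat\Theta_{sj}(w)+\epsilon_{sj}(w)$ for both signs and all $j\le L$.

**Theorem 4 (Coverage and Consistency).** *Under Assumptions 1 and 2 and the conditions of this section:*

*(i) For any residualizing models and sample sizes, $\Pr(t\in\hat{\mathcal I})\ge1-\alpha$ for every $t\in\mathcal I$.*

*(ii) Suppose $(g_j,h_j)_{j\ge1}$ is a fixed sequence that is dense among pairs of continuous functions. If $L,N,n_0,n_1\to\infty$, then for each $\eta>0$ the probability that $\hat{\mathcal I}$ lies within distance $\eta$ of $\mathcal I$ tends to one.*

Poor residualizing models widen the set but do not affect its coverage. The selection coefficients need not be identified.

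## 6 Numerical Illustration

Let the outcomes take values in $\{0,\tfrac12,1\}$, with no covariates. Suppose both experimental arms are uniform, so the experimental effect is zero. Let the population distribution be $(1,2,4)/7$, and let selection be on gains with $\beta=2\log2$.

Here $M=1$, and $V$ takes the values $(12,6,3)/7$. By (2), the law of $Y(1)$ given the $i$th value of $Y(0)$ must be $(\tfrac13,\tfrac13,\tfrac13)+t_i(1,-3,2)$, with $-\tfrac16\le t_i\le\tfrac19$ and $\sum_it_i=0$. This gives

$$\tau=-\tfrac37-\tfrac3{49}(t_1+2t_2+4t_3).$$

Without population outcomes, $\tau$ is a ratio of linear functions of the coupling. Its extremes are therefore attained among the six permutations.

| Information used | Conclusion about the PATE |
|---|---|
| Experiment, assuming ignorability | $0$ |
| Experiment and $\beta$ | $[-5/7,\ 0]\approx[-0.714,\ 0]$ |
| Experiment, $\beta$ and population outcomes | $[-19/42,\ -59/147]\approx[-0.452,\ -0.401]$ |

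The population outcomes shorten the interval by a factor of 14. The approximation $\tau_W-2\Delta=-3/7$ from Proposition 1 lies inside it.

## 7 Conclusion

Population outcomes can address bias from self-selection as well as variance. When participation depends on the treated potential outcome, comparing the population with the control arm reveals part of the joint law of the potential outcomes. Under logistic selection of given strength, this determines the PATE up to a second-order interval, and exactly for binary outcomes. For binary outcomes, monotone selection on gains is already enough for informative sharp bounds.

These results attribute the placebo discrepancy to selection. They do not apply if it comes from differences in measurement or context, or if part of the population is already treated. Proposition 1 and Theorem 3 further require that the potential outcomes affect participation only through their difference. Our confidence set is conservative, and we have not established its rate of convergence. Efficient estimation of the endpoints remains open.

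# Supplementary Materials

## A Proofs and Derivations

### A.1 Extremal Martingale Couplings

We use the following theorem of Strassen (1965). Let $\mu$ and $\nu$ be finite measures on a compact interval with equal mass and first moment. If $\mu[(v-k)_+]\le\nu[(v-k)_+]$ for all $k$, then some mean-preserving Markov kernel carries $\mu$ to $\nu$.

Lemma 2 below is a version of the shadow coupling theorem of Beiglböck and Juillet (2021), expressed through the convex minorant formula of Beiglböck, Hobson and Norgilas (2022). We include a direct proof of the form we need.

**Lemma 1 (Increments of Convex Minorants).** *Let $f\ge0$ be continuous and $g\ge0$ be convex on $\mathbb R$. Then $d=(f+g)^c-f^c$ is convex and $d\ge g$.*

*Proof.* The function $f^c+g$ is a convex minorant of $f+g$, so $d\ge g$.

We claim that $d$ has a local supporting line at every point $k$. If $f^c(k)=f(k)$, then $d(k)\le g(k)$. Hence $d(k)=g(k)$, and a supporting line of $g$ at $k$ supports $d$. If $f^c(k)<f(k)$, the chord of $f^c$ over a small interval around $k$ lies below $f$. By maximality, $f^c$ equals this chord on the interval, so $d$ is convex near $k$. This proves the claim.

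Suppose the continuous function $d$ were not convex. Then $d$ minus one of its chords would have a positive maximum inside that chord's interval. At the leftmost maximizer, a local supporting line of the difference must be horizontal. The difference is then constant nearby, which contradicts the choice of the leftmost maximizer. ∎

**Lemma 2 (Simultaneous Extremes).** *Fix the law of a bounded pair $(U,M)$ and the law of a variable $V\in[v_-,v_+]$. Suppose $EM=EV$ and $E(M-k)_+\le E(V-k)_+$ for all $k$. Define $C$, $C_t^>$ and $C_t^\le$ as in Section 3.2. Let $\Lambda$ be the set of joint laws with these marginals and $E(V\mid U,M)=M$. Every law in $\Lambda$ satisfies*

$$\{C-(C-C_t^>)^c\}(k)\le E\big[\mathbf 1\{U>t\}(V-k)_+\big]\le(C-C_t^\le)^c(k).\tag{A1}$$

*The set $\Lambda$ is nonempty, and each of the two bounds is attained for all $(t,k)$ at once by some law in $\Lambda$.*

*Proof.* Taking $k=v_-$ and $k=v_+$ in the hypothesis shows that $M\in[v_-,v_+]$. Hence $D(k)=C(k)-E(M-k)_+$ is continuous, nonnegative and zero outside $(v_-,v_+)$.

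*Step 1: the inequalities.* Let $H(k)$ be the middle term of (A1). Both $H$ and $C-H$ are convex. Conditional Jensen's inequality gives $H\ge C_t^>$ and $C-H\ge C_t^\le$. Thus $H$ is a convex minorant of $C-C_t^\le$, and $C-H$ is a convex minorant of $C-C_t^>$. This proves (A1).

*Step 2: finitely many thresholds.* Let $\emptyset=S_0\subset S_1\subset\dots\subset S_n=\mathbb R$ be Borel sets. Put

$$G_j(k)=E\big[\mathbf 1\{U\in S_j\}(M-k)_+\big],\qquad H_j=(D+G_j)^c.$$

Then $H_0=0$ and $H_n=C$. Since $G_j\le H_j\le G_j+D$, we have $H_j=G_j$ outside $(v_-,v_+)$. By Lemma 1, $H_j-H_{j-1}$ is convex and at least $G_j-G_{j-1}$.

Let $\nu_j$ be the second distributional derivative of $H_j-H_{j-1}$. It is a measure on $[v_-,v_+]$ with $\nu_j[(v-k)_+]=(H_j-H_{j-1})(k)$. Let $\mu_j$ be the law of $M$ restricted to the event $\{U\in S_j\setminus S_{j-1}\}$, so that $\mu_j[(v-k)_+]=(G_j-G_{j-1})(k)$. These two functions agree for $k\le v_-$. Hence $\mu_j$ and $\nu_j$ have equal mass and first moment, and Strassen's theorem gives a mean-preserving kernel from $\mu_j$ to $\nu_j$.

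On $\{U\in S_j\setminus S_{j-1}\}$, draw $V$ by applying this kernel to $M$. The result has $E(V\mid U,M)=M$ and

$$E\big[\mathbf 1\{U\in S_j\}(V-k)_+\big]=(D+G_j)^c(k)\quad\text{for all }j\text{ and }k.$$

The case $j=n$ shows that $V$ has the required law, so the joint law is in $\Lambda$.

If $S_j=(t,\infty)$, then $D+G_j=C-C_t^\le$ and the upper bound is attained at $t$. If $S_j=(-\infty,t]$, then $D+G_j=C-C_t^>$ and the lower bound is attained at $t$. Each of these families of sets is nested. Therefore either bound can be attained at any finite set of thresholds.

*Step 3: all thresholds.* The martingale constraint says that $E[f(U,M)(V-M)]=0$ for all continuous $f$. Hence $\Lambda$ is weakly compact. The middle term of (A1) is continuous on $\Lambda$, because $\mathbf 1\{u>t\}$ can be approximated by continuous functions in $L^1$ of the fixed law of $U$. For each $t$, the laws attaining a given bound for all $k$ therefore form a closed set. By Step 2 these sets have the finite intersection property, so their intersection is nonempty. ∎

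### A.2 Proof of Proposition 1

Work within a stratum and let $S=Y(0)+Y(1)$. Since $\tilde E_x\phi_x(\delta)=1$,

$$E_F(S\mid x)-\tilde E_xS=\mathrm{Cov}\{\phi_x(\delta),S\},$$

where the covariance is under $\tilde F_x$. Write $\phi_x(\delta)=\phi_x(0)+\phi_x'(0)\delta+e$, with $|e|\le K/2$. We have $\mathrm{Cov}(\delta,S)=\sigma_1^2(x)-\sigma_0^2(x)$. Since $S\in[0,2]$ has standard deviation at most one, $|\mathrm{Cov}(e,S)|\le K/2$. Substitute these into $\tau=E_F(S)-2E_F\{Y(0)\}$ and average over $X$. ∎

### A.3 Proof of Theorem 1

*Reduction to (2).* Under Assumption 3, equation (1) reads

$$c(x)\,\tilde E_x\{e^{-\beta Y(1)}\mid Y(0)\}=\rho(x)\,r_x(Y(0))\,e^{-a(Y(0))}.$$

Averaging over $P_{0x}$ gives $c(x)A=\rho(x)B$. Substituting back gives $\tilde E_x\{V\mid Y(0)\}=M$. Conversely, (2) implies (1). This argument also applies when $\beta=0$.

The compatible pairs are therefore exactly those in which $w=\rho UV$ and almost every $\tilde F_x$ is a coupling of $P_{0x}$ and $P_{1x}$ with $\tilde E_x\{V\mid Y(0)\}=M$.

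*One stratum.* Let $[v_-,v_+]\subset(0,\infty)$ be the range of $e^{-\beta y}/A$ over $y\in[0,1]$. A compatible coupling satisfies (3) by Jensen's inequality, and it induces a law in $\Lambda$.

Conversely, under (3), Lemma 2 shows that $\Lambda$ is nonempty. Given a law in $\Lambda$, draw $Y(0)$ from $P_{0x}$ and then draw $V$ from its conditional law given $(U,M)$. Set $Y(1)=-\log(AV)/\beta$. This is a compatible coupling that induces the given law.

For any compatible coupling, $\tilde E_x(UV)=\tilde E_x(UM)=1$. Hence

$$E_F\{Y(1)\mid x\}=\tilde E_x\{UVY(1)\}=-\frac{\log A+\tilde E_x(UV\log V)}{\beta}=-\frac{m(x)+J}{\beta},$$

where $J=\tilde E_x\{U(V\log V-M\log M)\}$. The last step uses $UM=r_x$.

On $[v_-,v_+]$, the function $v\log v$ is an affine function plus $\int_{v_-}^{v_+}(v-k)_+\,dk/k$. The affine part contributes nothing to $J$, by the martingale constraint. Writing $U=\int_0^\infty\mathbf 1\{U>t\}\,dt$ gives

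$$J=\int_0^\infty\!\!\int_{v_-}^{v_+}\Big(\tilde E_x\big[\mathbf 1\{U>t\}(V-k)_+\big]-C_t^>(k)\Big)\frac{dk}{k}\,dt.$$

The integrands defining $\underline J$ and $\overline J$ lie between $0$ and $D(k)/k$, so they vanish outside $(v_-,v_+)$. Lemma 2 now shows that $\underline J(x)\le J\le\overline J(x)$ and that both values are attained.

*Combining strata.* Take a jointly measurable version of $r$. A convex minorant here is an infimum over chords with rational endpoints, so $\underline J$ and $\overline J$ are measurable.

Consider the pairs $(x,\pi)$ in which $\pi$ is a compatible coupling attaining $\overline J(x)$. They are described by countably many Borel conditions: the two marginals, the equations $\pi[y_0^j(V-M)]=0$ for $j\ge0$, and the value of $J$. Almost every section of this set is nonempty. The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) gives a universally measurable selection $x\mapsto\pi_x$, which agrees almost everywhere with a Borel kernel. The same holds for $\underline J$.

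This proves (i) and shows that both endpoints in (ii) are attained. All compatible pairs share the weight $\rho UV$, so mixtures of the two extreme laws are compatible and attain every intermediate value. ∎

### A.4 Proof of Theorem 2

We prove (ii) first. Since $e^{\beta Y(1)}=1/(AV)$, its conditional population mean is $\tilde E_x(U)/A$. This is (4). For binary $Y(1)$, the left side of (4) equals $1+(e^\beta-1)E_F\{Y(1)\mid x\}$.

For (i), let $\ell(y)=(e^{\beta y}-1)/(e^\beta-1)$ and $f(y)=y-\ell(y)$. With $p=\ell(y)\in[0,1]$, we have $\beta y=\log(1-p+pe^\beta)$. Jensen's inequality and Hoeffding's lemma give $0\le\beta f(y)\le\beta^2/8$. Hence $\operatorname{osc}f\le|\beta|/8$. Now decompose

$$E_F\{Y(1)\mid x\}=E_F\{\ell(Y(1))\mid x\}+\tilde E_x\{Vf(Y(1))\}+\tilde E_x\{(U-1)Vf(Y(1))\}.$$

The first term is identified by (4), and the second by the treated arm.

For the third term, note that $U$ has mean one under the probability measure $G=V\tilde F_x$. The term is therefore at most $\operatorname{osc}(f)\,E_G(U-1)_+$ in absolute value. It vanishes if $U$ is constant. Otherwise let $u_-<1<u_+$ be the essential extremes of $U$, so that $u_+/u_-\le e^{\operatorname{osc}a}$. Bounding $(u-1)_+$ by its chord and using $1+u_+u_-\ge2\sqrt{u_+u_-}$,

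$$E_G(U-1)_+\le\frac{(u_+-1)(1-u_-)}{u_+-u_-}\le\frac{\sqrt{u_+}-\sqrt{u_-}}{\sqrt{u_+}+\sqrt{u_-}}\le\tanh\frac{\operatorname{osc}a}{4}\le\frac{\operatorname{osc}a}{4}.$$

So the third term is at most $|\beta|\operatorname{osc}(a)/32$ in absolute value for every compatible coupling. Averaging over $X$ proves (i).

For (iii), put $\zeta_\beta(y)=\{1-(1+\beta y)e^{-\beta y}\}/\beta^2$. Let $R_\beta$ be the residual from projecting $\zeta_\beta$ on $1$ and $(1-e^{-\beta y})/\beta$ in $L^2(P_1)$. As $\beta\to0$, it converges uniformly to the residual $R_0$ of $y^2/2$ on $1$ and $y$. Since $P_1$ has three support points, $P_1[R_0^2]>0$.

For a fixed small $\kappa>0$ and all small $\beta$, the measure

$$\tilde F+\kappa\,(y_0-P_0[y])\,R_\beta(y_1)\,(P_0\otimes P_1)$$

is nonnegative. It has the same marginals as $\tilde F$. It also has the same conditional mean of $V$, because $P_1[R_\beta V]=0$. It is therefore compatible. Since $ye^{-\beta y}=(1-e^{-\beta y})/\beta-\beta\zeta_\beta(y)$, it changes $\tilde E\{UVY(1)\}$ by

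$$-\kappa\,\frac BA\,\mathrm{Cov}_{P_0}(y,e^{\beta y})\,\beta\,P_1[R_\beta^2]=-\kappa\,\mathrm{Var}_{P_0}(y)\,P_1[R_0^2]\,\beta^2\{1+o(1)\}.$$

Together with (i), this shows that the width is of exact order $\beta^2$.

Without population outcomes, every coupling $\pi$ of $P_0$ and $P_1$ is allowed, with $F\propto e^{-\beta\delta}\pi$. Because $|\delta|\le1$, a Taylor expansion gives

$$\tau=\pi[\delta]-\beta\,\mathrm{Var}_\pi(\delta)+O(\beta^2)$$

uniformly in $\pi$. The first term does not depend on $\pi$. The variance ranges over an interval of length $2(\mathrm{Cov}^+-\mathrm{Cov}^-)$, which is positive because both marginals are nondegenerate. ∎

### A.5 Proof of Corollary 1

Both claims are immediate if $\beta=0$, so suppose $\beta\ne0$. Let $r_-$ and $r_+$ be the essential infimum and supremum of $r_x$.

By (2), $M=r_x(Y(0))e^{-\beta Y(0)}/B$ lies between $1/A$ and $e^{-\beta}/A$ almost surely. Letting $Y(0)$ approach $0$ and $1$ within its support gives $r_-\le B/A\le r_+$. The definition of $B$ also gives $r_-\le B/P_{0x}[e^{-\beta y}]\le r_+$. Dividing these proves (i).

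For (ii), we have $r_x=1$, so (i) gives $P_{0x}[e^{-\beta y}]=P_{1x}[e^{-\beta y}]$. Two stochastically ordered laws that give the same mean to a strictly monotone function are equal. Hence $P_{0x}=P_{1x}$, and $M$ and $V$ have the same law. The martingale constraint gives

$$\tilde E_x(V-M)^2=\tilde E_xV^2-\tilde E_xM^2=0.$$

Thus $dF_x/d\tilde F_x=UV=UM=r_x=1$. ∎

### A.6 Proof of Corollary 2

Let $K_b(x)=\log Q_x[e^{-by}]-\log P_{1x}[e^{-by}]$. If $b$ is compatible, the first equation of (2) shows that $\log\rho+K_b$ is linear in $x$. Hence $K_b-K_{b'}$ is linear for any two compatible values $b$ and $b'$.

The derivative of $K_b(x)$ at $b=0$ is $\mu_1(x)-Q_x[y]$. Let $e(x)$ be its residual after projection on $X$ in $L^2(\tilde F)$. This residual is bounded and nonzero. The function $\Phi(b)=\tilde E\{e(X)K_b(X)\}$ takes the same value at all compatible $b$, and $\Phi'(0)=\tilde E\{e(X)^2\}>0$.

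In the complex strip $|\operatorname{Im}b|<1$, the real part of $e^{-by}$ is positive for $y\in[0,1]$. So $K_b(x)$ is analytic in this strip and locally bounded, uniformly in $x$. It follows that $\Phi$ is analytic and nonconstant. It therefore takes any given value only finitely often on a bounded interval. ∎

### A.7 Proof of Theorem 3

Fix a stratum and drop the subscript $x$. The placebo ratio is $r(1)=q_0/p_0$ and $r(0)=(1-q_0)/(1-p_0)$.

*Necessity.* For binary outcomes, $Y(0)+Y(1)-1$ vanishes whenever $\delta\neq0$. Hence

$$q_0+q_1-1=\tilde E\big[\phi(\delta)\{Y(0)+Y(1)-1\}\big]=\phi(0)\,(p_0+p_1-1).\tag{A2}$$

By (1), $r(1)$ is a weighted average of $\phi(0)$ and $\phi(-1)$, and $r(0)$ is a weighted average of $\phi(0)$ and $\phi(1)$. Monotonicity therefore places $\phi(0)$ between $r(0)$ and $r(1)$. Substituting these two values into (A2) gives the endpoints in (5). Their distance is $|r(1)-r(0)|\,|p_0+p_1-1|$, as stated. Positivity gives $0<q_1<1$.

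*Sufficiency.* Given such a $q_1$, choose $\kappa$ between $r(0)$ and $r(1)$ with $q_0+q_1-1=\kappa(p_0+p_1-1)$. If $p_0+p_1=1$, take $\kappa=1$. Let the experimental probabilities of $(Y(0),Y(1))$ be

$$\pi_{11}=(p_0+p_1-1)_+,\quad\pi_{00}=(1-p_0-p_1)_+,\quad\pi_{10}=p_0-\pi_{11},\quad\pi_{01}=1-p_0-\pi_{00}.$$

These have the required marginals, and $\pi_{10},\pi_{01}>0$. Define

$$\phi(0)=\kappa,\qquad\phi(-1)=\frac{q_0-\kappa\pi_{11}}{\pi_{10}},\qquad\phi(1)=\frac{1-q_0-\kappa\pi_{00}}{\pi_{01}}.$$

Equation (1) holds by construction. The first numerator is $q_0$ or $1-q_1$, and the second is $1-q_0$ or $q_1$, so $\phi$ is positive. Moreover,

$$\phi(-1)-\kappa=\frac{p_0\{r(1)-\kappa\}}{\pi_{10}},\qquad\phi(1)-\kappa=\frac{(1-p_0)\{r(0)-\kappa\}}{\pi_{01}}.$$

The product of these two quantities is nonpositive, so $\phi$ is monotone. By (A2), the treated population rate is $q_1$. The construction is measurable in $x$. ∎

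### A.8 Proof of Theorem 4

For fixed $w$, let $I(w)$ be the set of PATEs from compatible pairs with weight $w$. The compatible laws form a weakly compact convex set, so $I(w)$ is a compact interval or is empty. We first show that

$$\inf_{g,h}\Theta_s(w,g,h)=\max\{st:t\in I(w)\},\tag{A3}$$

where the maximum over the empty set is $-\infty$.

Let $\Pi$ be the weakly compact convex set of laws on $\mathcal X\times[0,1]^2$ whose $(X,Y(1))$ marginal is $P_1$. Define

$$\mathcal L(\pi;g,h)=Q[g]+P_0[h]+\pi[w(s\delta-g)-h].$$

Choosing the smallest maximizer $y_0$ for each $(x,y_1)$ shows that $\max_{\pi\in\Pi}\mathcal L=\Theta_s(w,g,h)$. The function $\mathcal L$ is affine and continuous in each of $\pi$ and $(g,h)$, and $\Pi$ is compact. The minimax theorem of Sion (1958) therefore lets us exchange the infimum and the maximum. The infimum of $\mathcal L$ over $(g,h)$ is $-\infty$ unless $\pi$ has $(X,Y(0))$ marginal $P_0$ and $w\pi$ has $(X,Y(0))$ marginal $Q$. In that case it equals $s\,\pi[w\delta]$. This proves (A3).

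*Coverage.* Take $t\in\mathcal I$ and a weight $w\in\mathcal W$ with $t\in I(w)$. By (A3), $st\le\Theta_s(w,g_j,h_j)$ for all $s$ and $j$. Given the treatment assignments, $\hat\Theta_{sj}(w)$ is a sum of independent bounded terms. Hoeffding's inequality gives

$$\Pr\big\{\hat\Theta_{sj}(w)+\epsilon_{sj}(w)<\Theta_s(w,g_j,h_j)\big\}\le\frac{\alpha}{2j(j+1)}.$$

Summing over $s$ and $j$ proves (i).

*Consistency.* The set $\mathcal K$ of pairs $(w,t)\in\mathcal W\times[-1,1]$ with $\operatorname{dist}(t,\mathcal I)\ge\eta$ is compact. For each such pair, $t\notin I(w)$. By (A3), the continuity of $\Theta_s$ and the density of the sequence, some $(s,j)$ satisfies $st>\Theta_s(w,g_j,h_j)$. Compactness then gives a finite $L_0$ and a number $\kappa>0$ such that

$$\max_{s,\ j\le L_0}\{st-\Theta_s(w,g_j,h_j)\}\ge\kappa\quad\text{on }\mathcal K.$$

For each $j$, the function $\psi$ is Lipschitz in $w$ in the supremum norm. Since $\mathcal W$ is compact, the law of large numbers holds for $\hat\Theta_{sj}(w)$ uniformly in $w$, and $\epsilon_{sj}(w)\to0$ uniformly. With probability tending to one, every pair in $\mathcal K$ therefore violates a constraint of Definition 1. This proves (ii). ∎
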